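# Minimal Sensor-to-Actuator Message Rates under Small Noise: Linear versus Continuous Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite horizon, the number of real-valued messages that a linear controller must send from sensors to actuators equals its rank. We study how many messages per time step are needed to keep a plant safe forever, and whether linearity costs messages. The plant is linear, time-invariant, stabilizable and detectable, and its eigenvalues outside the unit circle have log-moduli $a_1\ge\dots\ge a_n>0$. Transmission times are fixed in advance, the process noise acts in every direction, and the noise level $\varepsilon$ tends to zero. For linear controllers, the optimal rate is asymptotic to $\sum_k a_k/\log(1/\varepsilon)$. For continuous nonlinear controllers, the entropy $\sum_k a_k$ is replaced by $\max_k ka_k$. This holds within a factor 3 for every such plant, and within a factor tending to 1 for large fleets of identical plants. The largest cost of linearity is a factor $\log n+O(1)$. We also prove a continuous causal factorization theorem for arbitrary block-lower-triangular matrices. It uses at most 13 times a singular value lower bound on the number of messages, with a loss of accuracy that depends only on that bound.

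## I. Introduction

When a network separates the sensors of a plant from its actuators, the controller is split into an encoder and a decoder, and each number passed between them has a cost. Aspeel, Nylof, Li and Ozay [1] showed that a linear finite-horizon controller needs exactly as many scalar messages as its rank. They left the infinite horizon and information-theoretic bounds to future work. Their result also raises a more basic question: is minimum rank a limit of the control task, or only of linear controllers? We address these questions for unstable plants with small noise.

*1) Related works:* The causal factorization of [1] was extended to approximate factorizations in [2] and to multi-agent systems in [3]. These works use linear controllers, finite horizons and heuristic rank minimization.

When the resource is bits, the data-rate theorem [4], [5] identifies the entropy $\sum_k a_k$ as the threshold for stabilization, for arbitrary nonlinear coders. Our lower bound for linear encoders adapts a covariance determinant argument familiar from that literature (see, e.g., [6]).

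Continuous encoders and decoders are the standard model for counting real parameters in approximation theory, where lower bounds follow from the Borsuk–Ulam theorem [7]. Without causality, they are no better than linear ones at approximating a linear map between Euclidean spaces. Krieg, Novak and Ullrich [8] obtain large savings by choosing continuous measurements adaptively, but their overall map is discontinuous. Our controllers are continuous throughout.

Our construction uses three known devices: sending a signal modulo a lattice [9], analog coding on a torus [10], and packing a discrete index and a real number into one real number, as in [8]. The new ingredient is that an unstable mode can serve as a channel for the other modes at no cost in messages.

*2) Contributions:* First, we find the small-noise message rate of linear controllers (Theorem 1). Second, and mainly, we show that the small-noise rate of continuous controllers is governed by $\max_k ka_k$ (Theorem 2). The construction tolerates rounding at the sensor, and its bit rate then tends to the data-rate bound. Third, we give a continuous counterpart of causal factorization, whose guarantee linear factors cannot match (Theorem 3).

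*3) Notation:* Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, and $H_n=\sum_{k\le n}1/k$. The Euclidean and spectral norms are $\|\cdot\|$, and the maximum norm is $|\cdot|$. The torus $\mathbb T^q=\mathbb R^q/\mathbb Z^q$ carries the metric induced by $|\cdot|$. We use the Borsuk–Ulam theorem in the following form: a continuous map from a sphere centered at the origin of $\mathbb R^k$ to $\mathbb R^r$, with $r<k$, agrees at some pair $\pm w$.

## II. Problem statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\in\mathbb N,\tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $(A,B)$ stabilizable and $(A,C)$ detectable. Let $\lambda_1\ge\dots\ge\lambda_n>1$ be the moduli of the eigenvalues of $A$ outside the unit circle, counted with multiplicity. We assume $n\ge1$ and define
$$a_k=\log\lambda_k,\qquad h=\sum_{k=1}^n a_k,\qquad \mu=\max_{1\le k\le n}ka_k .$$

Let $\mathcal X,\mathcal U,\mathcal W$ be compact sets, for instance polytopes, with the origin in their interiors. Let $\mathcal V$ be a compact set containing the origin.

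**Constraint 1 (Safety).** If $x_0\in\varepsilon\mathcal W$, and $w_t\in\varepsilon\mathcal W$ and $v_t\in\varepsilon\mathcal V$ for all $t$, then $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t$.

A controller consists of fixed times $0\le t_1\le t_2\le\cdots$, finitely many in each bounded interval, and maps
$$m_k=e_k(y_0,\dots,y_{t_k})\in\mathbb R,\qquad u_t=d_t\big((m_k)_{t_k\le t}\big).\tag{2}$$
It is *linear* or *continuous* if all the maps $e_k$ and $d_t$ are. The linear case is the structure of [1]. Some regularity is needed, since a discontinuous map can store a whole vector in one real number. The *rate* of the controller is $\limsup_{T\to\infty}\#\{k:t_k<T\}/T$.

**Problem 1.** Let $\rho_{\rm lin}(\varepsilon)$ and $\rho_{\rm cont}(\varepsilon)$ be the infimal rates of linear and of continuous controllers that satisfy Constraint 1. Find their behavior as $\varepsilon\to0$, with the plant and the sets fixed.

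We write $\ell=\log(1/\varepsilon)$. The following example shows why the two rates can differ.

**Example 1 (One mode carries another).** Let $z_k(s+1)=\Lambda_k(z_k(s)+\omega_k(s))$ for $k=1,2$, with $z(0)=0$, $|\omega_k(s)|\le1$ and $\Lambda_k\ge10$. One message is sent at each step. For even $s$, define
$$(g_s,g_{s+1})=10\big(\cos2\pi z_2(s),\ \sin2\pi z_2(s)\big).$$
The sensor conveys $p(s)=z_1(s)+g_s$ at every step, which locates the first mode within 10.

Because that mode is unstable, its future reveals its past: $p(s)-p(s+1)/\Lambda_1$ is within 2 of $g_s$. For even $s$, the actuator therefore knows after step $s+2$ the fractional part of a number $\hat p$ within $1/4$ of $z_2(s)$. The sensor knows $\hat p$ itself, as a continuous function of its data.

At step $s+3$, the sensor sends $p(s+3)+W\hat p$, with $W$ large. The candidates for $\hat p$ differ by integers, so this single message determines both $\hat p$ and $p(s+3)$. The second mode is thus tracked, with a delay, without any additional message. ▲

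## III. Method

### A. Reduction to decoupled modes

Both upper bounds use the following architecture. Choose $F$ and $L$ such that $A+BF$ and $A-LC$ are Schur stable. The sensor can reproduce $u_t$ from its own messages, so it can run the observer
$$\hat x_{t+1}=A\hat x_t+Bu_t+\iota_t,\qquad \iota_t=L(y_t-C\hat x_t),\qquad \hat x_0=0 .$$
Whatever the inputs are, $x_t-\hat x_t$ and $\iota_t$ are $O(\varepsilon)$, uniformly in $t$. The actuator forms an estimate $\bar x_t$ of $\hat x_t$ and applies $u_t=F\bar x_t$. Then
$$x_{t+1}=(A+BF)x_t+BF(\bar x_t-x_t)+w_t .$$
Hence Constraint 1 holds for small $\varepsilon$ if the worst-case value of $\sup_t\|\bar x_t-\hat x_t\|$ tends to zero with $\varepsilon$.

Divide time into *epochs* of length $T_0=\Theta(\ell^2)$, and send $\hat x$ at the start of each. This adds $n_x/T_0=o(1/\ell)$ to the rate. Counting time from the start of an epoch, $\hat x_t$ is the sum of a term known to the actuator and of $\xi_t$, where $\xi_{t+1}=A\xi_t+\iota_t$ and $\xi_0=0$. We will only use $\xi_0=O(\varepsilon)$.

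The spectral component of $\xi_t$ for the eigenvalues of modulus at most 1 has size at most $\varepsilon\ell^{O(1)}$ during the epoch. We estimate it by zero.

In a real Jordan basis, the unstable part of $A$ is $\operatorname{diag}(\lambda_k)\,Q$, where the two factors commute and the eigenvalues of $Q$ have modulus 1. Thus $\|Q^{\pm t}\|\le\ell^{O(1)}$ for $t\le T_0$. Let $\zeta_t$ be $Q^{-t}$ times the unstable component of $\xi_t$. Then $|\zeta_{k,t+1}-\lambda_k\zeta_{k,t}|\le\varepsilon\ell^{O(1)}$. Summing over the epoch gives a number $\varepsilon'=\varepsilon\ell^{O(1)}$ such that
$$|\zeta_{k,0}|\le\varepsilon',\qquad |\zeta_{k,t}-\lambda_k^{t-t'}\zeta_{k,t'}|\le\lambda_k^{t-t'}\varepsilon'\quad(0\le t'\le t\le T_0).\tag{3}$$

Consequently, safety holds for small $\varepsilon$ if, for some fixed $\delta>0$, the actuator estimates every $\zeta_{k,t}$ at time $t$ within $\varepsilon^\delta\ell^{O(1)}$.

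### B. Linear controllers

**Theorem 1.** *Under the assumptions of Section II, $\lim_{\varepsilon\to0}\ell\,\rho_{\rm lin}(\varepsilon)=h$. The lower bound also holds for linear encoders with arbitrary decoders.*

The uncertainty volume grows by a factor $\exp(h)$ per step, and a linear message can shrink it by a factor of order $1/\varepsilon$ at most. The next lemma makes this precise.

**Lemma 1.** *Let $\xi_0=0$ and $\xi_{t+1}=A_u\xi_t+w_t$ in $\mathbb R^n$ for $t<T$, with $A_u$ invertible. Suppose $r$ linear functionals of $\mathbf w=(w_0,\dots,w_{T-1})$ are sent, those sent at time $t$ involving only $w_0,\dots,w_{t-1}$. Suppose that, for $1\le t\le T$, we have $\|\xi_t\|\le\kappa\|\mathbf w\|$ whenever all functionals sent before $t$ vanish. Then*
$$r\log(1+\|A_u\|^2\kappa^2)\ \ge\ 2(T-1)\log|\det A_u|-2n\log\kappa .$$

*Proof.* Write $\xi_t=X_t\mathbf w$. Let $\Pi_t$ be the orthogonal projection onto the common kernel of the functionals sent before $t$. Define
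$$\Sigma_t=X_t\Pi_tX_t^\top,\qquad \Delta_t=X_t(\Pi_t-\Pi_{t+1})X_t^\top .$$
Then $0\preceq\Delta_t\preceq\Sigma_t\preceq\kappa^2I$, and the rank of $\Delta_t$ is at most the number $r_t$ of functionals sent at time $t$. The projection $\Pi_{t+1}$ fixes the coordinates of $w_t$, and $X_t$ vanishes on them. Therefore
$$\Sigma_{t+1}=A_u(\Sigma_t-\Delta_t)A_u^\top+I\succeq I .$$
It follows that
$$(\det A_u)^2\det\Sigma_t\le\det(\Sigma_{t+1}+A_u\Delta_tA_u^\top)\le(1+\|A_u\|^2\kappa^2)^{r_t}\det\Sigma_{t+1}.$$
Multiply over $t=1,\dots,T-1$, and use $\det\Sigma_1\ge1$ and $\det\Sigma_T\le\kappa^{2n}$. ∎

From now on, fix $\alpha,R>0$ such that $\mathcal W$ contains the centered ball of radius $\alpha$ and $\mathcal X$ lies in the centered ball of radius $R$.

*Proof of Theorem 1.* For the lower bound, take $x_0=0$ and $v\equiv0$, and let $x^0_t$ be the state under zero input. Suppose $\|\mathbf w\|\le\alpha\varepsilon$ and the encoder, applied to the zero-input outputs, returns zero at all times before $t$. By linearity of the encoder and induction on time, $\mathbf w$ and $-\mathbf w$ produce the same closed-loop messages and inputs before $t$. The resulting states differ by $2x^0_t$, so safety gives $\|x_t^0\|\le R$.

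Let $Y\in\mathbb R^{n\times n_x}$ have orthonormal rows and, as its kernel, the spectral subspace for the eigenvalues of modulus at most 1. Then $YA=A_uY$ with $\log|\det A_u|=h$. Restrict each $w_t$ to the range of $Y^\top$, and apply Lemma 1 to $\xi_t=Yx_t^0$ with $\kappa=R/(\alpha\varepsilon)$. Letting $T\to\infty$ shows that the rate is at least $h/(\ell+O(1))$.

For the upper bound, fix $\delta\in(0,1)$ and send $\zeta_{k,t}$ every $\lfloor(1-\delta)\ell/a_k\rfloor$ steps. By (3), extrapolating the last value received gives an error of at most $\varepsilon'\varepsilon^{\delta-1}=\varepsilon^\delta\ell^{O(1)}$. This controller is linear, is safe for small $\varepsilon$, and has rate $(h+o(1))/((1-\delta)\ell)$. Let $\delta\to0$. ∎

### C. Phases and stacking

We now extend the two steps of Example 1 to vectors. The first lemma encodes $q$ phases and one bounded number into $q+1$ bounded numbers, in a way that withstands noise. Carrying the extra number means that no dimension is wasted.

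**Lemma 2 (Phase code).** *Let $q\ge1$, $G\ge0$ and $b>0$. There is a continuous map $\Gamma:\mathbb T^q\times[-G,G]\to\mathbb R^{q+1}$, and there are continuous maps $\theta$ and $\chi$ from $\operatorname{Im}\Gamma+[-b,b]^{q+1}$ to $\mathbb T^q$ and $\mathbb R$, such that*
$$|f-\Gamma(p,g)|\le b\quad\Longrightarrow\quad \operatorname{dist}(\theta(f),p)\le\tfrac14\ \text{ and }\ |\chi(f)-g|\le1 .$$

*Proof.* The map $(p,g)\mapsto\exp(g)(\cos2\pi p,\sin2\pi p)$ is a homeomorphism from $\mathbb T\times\mathbb R$ onto $\mathbb R^2\setminus\{0\}$. Apply it $q$ times, each time to a new phase and one of the current real coordinates. This gives a homeomorphism $\Psi$ from $\mathbb T^q\times\mathbb R$ onto an open subset of $\mathbb R^{q+1}$.

The inverse $\Psi^{-1}$ is uniformly continuous on a compact neighborhood of $\Psi(\mathbb T^q\times[-G,G])$. Hence, for some $\beta>0$, it recovers $(p,g)$ with the stated accuracy from any point within $\beta$ of $\Psi(p,g)$. Take $\Gamma=(b/\beta)\Psi$ and $(\theta,\chi)(f)=\Psi^{-1}(\beta f/b)$. ∎

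If $p\in\mathbb R^q$ and $\vartheta\in\mathbb T^q$ is within $1/4$ of $p\bmod1$, exactly one representative of $\vartheta$ is within $1/4$ of $p$. We call it the *lift of $\vartheta$ near $p$*. It is jointly continuous in $(\vartheta,p)$.

**Lemma 3 (Stacking).** *Given $R_0,\dots,R_q\ge0$, set $W_0=1$ and $W_{i+1}=(1+R_i)W_i$. Suppose $|c_i-c_i'|\le R_i$ for all $i$, and $c_i-c_i'\in\mathbb Z$ for $i\ge1$. If $\sum_iW_ic_i=\sum_iW_ic_i'$, then $c=c'$.*

*Proof.* Suppose $i\ge1$ is the largest index with $c_i\ne c_i'$. It contributes at least $W_i$ to the difference of the sums, in absolute value. The smaller indices contribute at most $\sum_{j<i}W_jR_j=W_i-1$, a contradiction. Hence $c_i=c_i'$ for $i\ge1$, and then $c_0=c'_0$. ∎

**Remark 1 (Decoders are automatically continuous).** Suppose some messages and a vector $f$ are continuous functions of data in a compact set, and that equal messages imply equal values of $f$. The message map is closed, so $f$ is a continuous function of the messages on their range. By Tietze's theorem, this function extends continuously to the whole space, and so do the encoders. It is therefore enough to check that the messages *determine* each quantity to be decoded. ◆

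### D. Continuous controllers

Let $\underline c$ and $\overline c$ be the lower and upper limits of $\ell\,\rho_{\rm cont}(\varepsilon)$ as $\varepsilon\to0$. The following is our main result.

**Theorem 2.** *Under the assumptions of Section II,*
$$\max_k\,ka_k\ \le\ \underline c\ \le\ \overline c\ \le\ \max_k\big(k+8\sqrt{k-1}\big)a_k .\tag{4}$$
*In addition,*
$$\overline c\le\max\Big\{a_1,\ \max_{k\ge2}(3k-1)a_k\Big\}.\tag{5}$$

The upper bounds iterate Example 1. We arrange the modes in levels, and each level carries the phases of the next. The $k$-th mode then reaches the actuator with a delay of about $k$ messages, however fast it grows.

Fix periods $P_1=1$ and $P_2,P_3,\dots\ge2$, with $P_j$ dividing $P_{j+1}$. Level 1 consists of mode 1, and level $j\ge2$ consists of the next $P_j-1$ modes. Let $J$ be the level of mode $n$. Define
$$D_1=0,\qquad D_j=D_{j-1}+P_j+1,\qquad \varphi_k=D_j+P_j\ \text{ for mode $k$ in level $j$}.\tag{6}$$

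**Proposition 1.** *There is $G\ge1$, depending only on $P_1,\dots,P_J$, with the following property. Let*
$$z_k(s+1)=\Lambda_k\big(z_k(s)+\omega_k(s)\big),\qquad |z_k(0)|\le1,\quad|\omega_k(s)|\le1,\tag{7}$$
*where the gains $\Lambda_k\ge G$ are arbitrary. There are scalar messages $m_\sigma$, $\sigma\in\mathbb N$, continuous in $z(0),\dots,z(\sigma)$, such that for all $k$ and $\sigma$, a continuous function of $m_0,\dots,m_\sigma$ estimates $z_k(s)$ within $G+1$. Here $s\in\mathbb N$ depends only on $k$ and $\sigma$, and satisfies $\sigma+1-\varphi_k\le s\le\sigma$.*

*Proof.* Complete level $J$, if necessary, with modes that are identically zero and have gain $G$. Let $z^j$ be the vector of modes in level $j$, and $\Lambda_{(j)}$ the diagonal matrix of their gains. Set $b=P_J+2$.

*Step 1: payloads.* We define scalar sequences $(g^j_s)_{s\in\mathbb N}$, bounded by constants $G_j$, for $j=J,\dots,1$. Start with $g^J\equiv0$ and $G_J=0$.

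For $j\ge2$, take $(\Gamma_j,\theta_j,\chi_j)$ from Lemma 2 with parameters $P_j-1$, $G_j$ and $b$. For $s\in P_j\mathbb N$, set
$$p^j(s)=z^j(s)+(g^j_s,\dots,g^j_{s+P_j-2}),$$
$$(g^{j-1}_s,\dots,g^{j-1}_{s+P_j-1})=\Gamma_j\big(p^j(s)\bmod1,\ g^j_{s+P_j-1}\big).\tag{8}$$
Let $G_{j-1}=\max|\Gamma_j|$. Finally, set $p^1(s)=z^1(s)+g^1_s$ and $G=\max\{1,G_1,\dots,G_J\}$. These constants do not depend on the gains.

By divisibility, each block $[s,s+P_j)$ lies in a block of level $j+1$ that starts no later than $s$. Downward induction on $j$ shows that $p^j(s)$ and the block (8) are continuous functions of $z(0),\dots,z(s)$.

*Step 2: estimates.* By upward induction on $j$, we define $\hat p^j$ and $\hat g^j$ such that
$$|\hat p^j(s)-p^j(s)|\le\tfrac14,\qquad|\hat g^j_s-g^j_s|\le b .\tag{9}$$
Set $\hat p^1=p^1$. For $j\ge2$ and $s\in P_j\mathbb N$, let $f=(\hat g^{j-1}_s,\dots,\hat g^{j-1}_{s+P_j-1})$. Define $\hat p^j(s)$ as the lift of $\theta_j(f)$ near $p^j(s)$, and set $\hat g^j_{s+P_j-1}=\chi_j(f)$. Lemma 2 gives (9) for these quantities.

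For every $j\ge1$, the remaining entries of $g^j$ in the block starting at $s$ form the vector $p^j(s)-z^j(s)$. We define the corresponding entries of $\hat g^j$ as
$$\hat p^j(s)-\Lambda_{(j)}^{-P_j}\,\hat p^j(s+P_j).\tag{10}$$
By (7), $|z^j(s)-\Lambda_{(j)}^{-P_j}z^j(s+P_j)|\le P_j$. The payload in $p^j(s+P_j)$ contributes at most 1 to (10), because the gains are at least $G$. The two errors $\hat p^j-p^j$ contribute at most $1/2$ together. The total error is at most $P_j+3/2\le b$, which proves (9).

The construction has two further properties for $j\ge2$, both by induction on $j$.

(a) The class $\hat p^j(s)\bmod1$ is a function of the vectors $\hat p^i(s')$ with $i<j$ and $s'\le s+P_j$. By (6), these indices satisfy $s'+D_i<s+D_j$.

(b) The vector $\hat p^j(s)$ is a continuous function of $z(0),\dots,z(s+D_j-1)$.

*Step 3: messages.* At step $\sigma$, let $c_0=\hat p^1(\sigma)$. Let $c_1,\dots,c_q$ list the coordinates of the vectors $\hat p^j(\sigma-D_j)$, over those $j\ge2$ with $\sigma-D_j\in P_j\mathbb N$. If $c_i$ belongs to mode $k$ in level $j$, set $R_i=2(G+b)\Lambda_k^{P_j}$. With the weights of Lemma 3, send
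$$m_\sigma=\sum_{i=0}^qW_ic_i .\tag{11}$$
By (b), this message is causal and continuous.

*Step 4: decoding.* We prove by induction on $\sigma$ that $m_0,\dots,m_\sigma$ determine every $\hat p^j(s)$ with $s+D_j\le\sigma$. Take two trajectories with the same messages up to $\sigma$, and let $c$ and $c'$ be their lists in (11). By (a) and the induction hypothesis, $c_i-c_i'\in\mathbb Z$ for $i\ge1$.

Next, let $c_i$ be the coordinate of $\hat p^j(s)$ for mode $k$. If $s>0$, the two trajectories share $\hat p^j(s-P_j)$ by the induction hypothesis. Since (10) is always bounded by $G+b$, both $c_i$ and $c_i'$ lie within $(G+b)\Lambda_k^{P_j}$ of the same number. If $s=0$, both are bounded by $G+b$. In either case $|c_i-c'_i|\le R_i$, so Lemma 3 gives $c=c'$.

Finally, $|\hat p^j(s)-z^j(s)|\le G+1/4$. If $\sigma\ge D_j$, the latest decoded index in level $j$ satisfies $s\ge\sigma+1-D_j-P_j$. If $\sigma<D_j$, use $s=0$ and the estimate zero. Remark 1 provides continuous decoders. ∎

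*Proof of Theorem 2.* For the upper bounds, let $c^*=\max_k\varphi_ka_k$, fix $\delta\in(0,1)$, and set $\tau=\lfloor(1-\delta)\ell/c^*\rfloor$. Use epochs of length $\lceil\ell\rceil\tau$. By (3), $z(s)=\zeta_{s\tau}/\varepsilon'$ satisfies (7) during each epoch, with $\Lambda_k=\lambda_k^\tau$. These gains exceed $G$ for small $\varepsilon$.

Send $m_\sigma$ at time $\sigma\tau$. For $\sigma\tau\le t<(\sigma+1)\tau$, extrapolate the estimate given by Proposition 1. By (3), the error on $\zeta_{k,t}$ is at most
$$(G+2)\,\varepsilon'\lambda_k^{\varphi_k\tau}\le\varepsilon^\delta\ell^{O(1)} .$$
The controller is continuous, is safe for small $\varepsilon$, and has rate $(1+o(1))/\tau$. Letting $\delta\to0$ gives $\overline c\le\max_k\varphi_ka_k$.

It remains to choose the periods. We always have $\varphi_1=1$. Taking $P_j=2$ for all $j\ge2$ gives $\varphi_k=3k-1$ for $k\ge2$, which proves (5).

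For (4), let $P_j$ be the largest power of two not exceeding $j$. The first mode of level $j\ge2$ is $k_j=2+\sum_{i=2}^{j-1}(P_i-1)$. Since $P_i-1\ge\lfloor i/2\rfloor$,
$$k_j-1\ge1+\lfloor(j-1)^2/4\rfloor\ge(j-1)^2/4 .$$
For any mode $k$ in level $j$, (6) now gives
$$\varphi_k=k_j+2j+2P_j-5\le k_j+4(j-1)\le k+8\sqrt{k-1}.$$

For the lower bound, fix $k$ and $\delta\in(0,1)$. Choose a $k$-dimensional subspace $S$ of the real spectral subspace for the eigenvalues of modulus at least $\lambda_k$. There is $\beta>0$ such that $\|A^tw\|\ge\beta\lambda_k^{(1-\delta)t}\|w\|$ for all $w\in S$ and $t\in\mathbb N$. Let $T_k$ be the least positive integer with $\alpha\beta\varepsilon\lambda_k^{(1-\delta)T_k}>R$.

Suppose a safe continuous controller sends fewer than $k$ messages at times $s+1,\dots,s+T_k$. Set $x_0$ and all noises to zero, except for $w_s=w\in S$ with $\|w\|=\alpha\varepsilon$. The messages up to time $s$ do not depend on $w$, and the later ones are continuous in $w$. By the Borsuk–Ulam theorem, some pair $\pm w$ produces the same messages, and hence the same inputs, up to time $s+T_k$. The two states at time $s+T_k+1$ differ by $2A^{T_k}w$, whose norm exceeds $2R$. This contradicts safety.

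The rate is therefore at least $k/T_k$, where $T_k\sim\ell/((1-\delta)a_k)$. Letting $\delta\to0$ gives $\underline c\ge ka_k$. ∎

**Corollary 1.** *Under the assumptions of Section II, the following hold.*

1. *For every plant, $\mu\le\underline c\le\overline c\le\min\{3\mu,\ \mu+8\sqrt{\mu a_1}\}$.*
2. *If $a_1\ge(3k-1)a_k$ for all $k\ge2$, then $\rho_{\rm cont}(\varepsilon)\sim a_1/\ell$. The whole plant then needs only the rate of its fastest mode.*
3. *For $N$ copies of a plant sharing one encoder and one decoder, $\underline c/N$ and $\overline c/N$ tend to the value $\mu$ of a single copy as $N\to\infty$. For linear controllers, the constant per copy remains $h$.*
4. *For every plant, $\limsup_{\varepsilon\to0}\rho_{\rm lin}/\rho_{\rm cont}\le H_n$. For every $n$, there is a plant for which this ratio tends to $\log n+O(1)$.*

*Proof.* Item 1 follows from (4), (5) and $\sqrt k\,a_k\le\sqrt{\mu a_1}$. Item 2 follows from (5) and $\mu\ge a_1$. Taking $N$ copies multiplies $h$ and $\mu$ by $N$ and leaves $a_1$ unchanged, which gives item 3.

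For item 4, $a_k\le\mu/k$ implies $h\le\mu H_n$. Conversely, take $A$ diagonal, $B=C=I$ and $a_k=1/(k+8\sqrt{k-1})$. Then $\underline c=\overline c=1$ by (4). Since $0\le1/k-a_k\le8k^{-3/2}$, we have $h=\log n+O(1)$. ∎

**Remark 2 (Finite precision).** The messages (11) do not hide an unlimited number of bits. Let the sensor round each one to the nearest multiple of $1/2$, and add the rounding error to $\hat p^1(\sigma)$. Then (9) and (11) remain true, so Step 4 still applies.

Given the earlier messages, $m_\sigma$ now takes at most $1+2\prod_i(1+R_i)$ values. Level $j$ enters this product once every $P_j$ messages, with a factor $O(\Lambda_k^{P_j})$ for each of its modes. A message therefore costs at most $\tau h+O(1)$ nats on average.

The bounded vector $\hat x$ sent at the start of an epoch can be rounded to precision $\varepsilon$. This costs $O(\ell)$ nats and gives $\xi_0=O(\varepsilon)$. The rounded controller is thus safe for small $\varepsilon$ and uses at most $h+o(1)$ nats per time step, which is asymptotically the data-rate bound [4], [5]. ◆

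### E. Continuous causal factorization

The same mechanism works without time invariance. Let $\mathbf K$ be any block-lower-triangular matrix over $t=0,\dots,T$, such as a controller or a Youla parameter from [1]. A *continuous causal factorization with band $r$ and error $\gamma$* is a continuous scheme (2) with $r$ messages such that
$$\|\mathbf u-\mathbf{Ky}\|\le\gamma\quad\text{whenever }\|\mathbf y\|\le1 .$$
With linear maps, this is the approximate causal factorization of [2].

For a time interval $I$, let $\mathbf K_I$ be the corresponding principal block submatrix, and let $r_\gamma(I)$ be the number of its singular values exceeding $\gamma$. Define
$$\nu=\max\Big\{\sum_ir_\gamma(I_i):\ I_1,I_2,\dots\text{ are disjoint intervals}\Big\}.$$
For $\gamma=0$, this equals $\operatorname{rank}\mathbf K$.

**Theorem 3.** *There is a function $c:\mathbb N\to\mathbb R$ such that the following hold for every horizon, all block sizes, every $\mathbf K$ and every $\gamma>0$.*

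1. *Every continuous causal factorization with error $\gamma$ has band at least $\nu$.*
2. *Some continuous causal factorization has band at most $13\nu$ and error $c(\nu)\gamma$.*

*For linear factorizations, item 2 is false with any constant in place of 13 and any function $c$.*

Here the phases travel in input directions that have little effect on the output. The decoder can see a large perturbation in such a direction, while the output is barely changed by it.

*Proof.* For item 1, suppose fewer than $r_\gamma(I)$ messages are sent during $I$. Let $\mathbf y$ be supported in $I$ and range over the unit sphere of the span of the right singular vectors of $\mathbf K_I$ with singular values above $\gamma$. By the Borsuk–Ulam theorem, some pair $\pm\mathbf y$ gives the same outputs on $I$. Since $\|\mathbf K_I\mathbf y\|>\gamma$, one of the two errors exceeds $\gamma$. Summing over disjoint intervals proves item 1. We prove item 2 in three steps.

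*Step 1: reduction to $\nu$ slots.* Let $\nu_t$ be the maximum defining $\nu$, restricted to intervals in $[0,t]$, with $\nu_{-1}=0$. List each time $t$ with multiplicity $\nu_t-\nu_{t-1}$, obtaining $t_1\le\dots\le t_\nu$. Set $t_0=-1$ and $t_{\nu+1}=T+1$. Each interval $[s,t]$ contains $\nu_t-\nu_{s-1}\ge r_\gamma([s,t])$ listed times.

Let $\mathbf K''$ be the block-diagonal part of $\mathbf K$ formed by its principal submatrices on the gaps $(t_s,t_{s+1})$. The gaps contain no listed time, so $\|\mathbf K''\|\le\gamma$. This settles the case $\nu=0$.

Otherwise, let $\mathbf M=(\mathbf K-\mathbf K'')/(2\gamma)$. For $s=1,\dots,\nu$, assign to *slot* $s$ the inputs at times in $(t_{s-1},t_s]$ and the outputs at times in $[t_s,t_{s+1})$. The unassigned rows and columns of $\mathbf M$ vanish, and $\mathbf M$ is block-lower-triangular in the slots. Messages of slot $s$ will be sent at time $t_s$.

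Apart from zero rows and columns, the slots $s,\dots,s'$ give a submatrix of $\mathbf M$ on the time interval $(t_{s-1},t_{s'+1})$. That interval contains at most $s'-s+1$ listed times. By Weyl's inequality,
$$\text{any $q$ consecutive slots of $\mathbf M$ have at most $q$ singular values above 1.}\tag{12}$$
Append zero slots after slot $\nu$, and add 11 dummy inputs, with zero columns, to every slot. This preserves (12).

*Step 2: induction over scales.* At scale $j$, divide the slots into consecutive intervals $I$ of length $P=2^j$, and let $s_I$ be the first slot of $I$. Call an input *admissible* if $\|\mathbf y_I\|\le1$ for each such $I$. Write $\mathbf M_{t,I}$ for the rows of slot $t$ and the columns of $I$.

We claim that there are a constant $C_j$, depending only on $j$, and subspaces $U_I$ of the input space of $I$, of dimension $9P+2$, with the following property. For every $\eta>0$, a continuous scheme provides, for every admissible input and every $I$:

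(A) an estimate of $\mathbf M_{t,I}\mathbf y_I$ within $C_j$, at each slot $t\in[s_I,s_I+3P-3]$;

(B) an estimate of the projection of $\mathbf y_I$ onto $U_I$ within $\eta$, by slot $s_I+2P-2$.

For $j=0$, choose an 11-dimensional $U_I$ containing a leading right singular vector of the diagonal block, and send the projection onto $U_I$. By (12), we can take $C_0=1$.

Assume the claim at scale $j$, and put $q=6P+3$. By (12), $U_I$ contains a subspace $V_I$ of dimension $9P+2-(3P-2)=q+1$ on which the rows $[s_I,s_I+3P-3]$ of $\mathbf M$ have norm at most 1. Let $U_I'$ be the orthogonal complement of $V_I$ in $U_I$.

Again by (12), the submatrix with columns $I$ and rows $[s_I,s_I+6P-3]$ has at most $6P-2$ singular values above 1. Choose a subspace $S_I\perp U'_I$ of dimension $q$ such that $U_I'\oplus S_I$ contains the corresponding right singular vectors. The dummy inputs leave enough room. Identify $S_I$ with $\mathbb R^q$ and $V_I$ with $\mathbb R^{q+1}$ isometrically.

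Take $\Gamma$ and $\theta$ from Lemma 2 with parameters $q$, $0$ and $2$. The constant $G=\max\|\Gamma\|$ depends only on $j$. Fix a small $\eta'\in(0,1]$, and let $p_I$ be the projection of $\mathbf y_I$ onto $S_I$, divided by $\eta'$. For the interval $I^+$ following $I$, define
$$\mathbf g_{I^+}=\Gamma(p_I\bmod1,\,0)\in V_{I^+},$$
and set $\mathbf g=0$ on the first interval.

Feed $(\mathbf y+\mathbf g)/(1+G)$ to the scheme of scale $j$ with accuracy $\eta'/(1+G)$, and multiply its estimates by $1+G$. This input is causal, and it is admissible at scale $j$ whenever $\mathbf y$ is admissible at scale $j+1$.

By (B), the decoder obtains the projection of $\mathbf y_I$ onto $U_I'$ within $\eta'$. Applying (B) to $I^+$ and projecting onto $V_{I^+}$, it also obtains $\mathbf g_{I^+}$ within 2 by slot $s_I+3P-2$. Apply $\theta$ to this estimate, and let $\hat p_I$ be the lift of the result near $p_I$.

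The encoder can compute $\hat p_I$ continuously at that slot. This vector is bounded, and the decoder knows it modulo 1. By Lemma 3 with $c_0=0$, one more message at that slot determines it. Thus, by slot $s_I+3P-2$, the decoder knows the projection of $\mathbf y_I$ onto $U_I'\oplus S_I$ within $\eta'(1+\sqrt q)$.

For an interval of scale $j+1$, take the direct sum of the spaces $U_I'\oplus S_I$ over its two halves. Its dimension is $2(9P+1)=9(2P)+2$. Both projections are available $4P-2$ slots after the first slot of the interval. This proves (B) at scale $j+1$ when $\eta'$ is small.

For (A), treat each half $I$ separately. If $t\le s_I+3P-3$, use the estimate from scale $j$. Its error is at most $(1+G)C_j+G$, because $\mathbf g_I\in V_I$. If $s_I+3P-2\le t\le s_I+6P-3$, apply $\mathbf M_{t,I}$ to the estimated projection. The error is at most $1+\|\mathbf M\|\eta'(1+\sqrt q)$, which is at most 2 for small $\eta'$. Adding the two halves proves the claim with
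$$C_{j+1}=2\max\{(1+G)C_j+G,\ 2\}.$$

*Step 3: counting.* Stop at $j=\lceil\log_2\nu\rceil$, and discard all messages after slot $\nu$. Property (A) for the first interval gives $\mathbf{My}$ within $\sqrt\nu\,C_j$. Hence we can take $c(\nu)=1+2\sqrt\nu\,C_j$. Scale 0 uses $11\nu$ messages, and passing from scale $i$ to scale $i+1$ adds at most $\nu/2^i$. The total is at most $13\nu$.

*Linear factorizations.* Take $T=n$ and the blocks $K_{(t,s)}=A_u^{t-s}$ for $s\le t$, where $A_u=\operatorname{diag}(\Lambda^{1/k})_{k=1}^n$ and $\Lambda>1$. Set $\gamma=(n+1)\Lambda$.

On any interval $I$, the matrix of mode $k$ differs from the rank-one matrix $[\Lambda^{(t-s)/k}]_{t,s\in I}$ by entries of size at most 1. It therefore has at most one singular value above $\gamma$. It has none if $k\ge|I|$, since its entries are then at most $\Lambda$. Thus $r_\gamma(I)\le|I|$ and $\nu\le n+1$, for every $\Lambda$.

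Consider a linear factorization with band $r$ and error $c(\nu)\gamma$. If its messages before time $t$ vanish, then $\|(\mathbf{Ky})_{t-1}\|\le c(\nu)\gamma\|\mathbf y\|$, so
$$\|(\mathbf{Ky})_t\|\le(\Lambda c(\nu)\gamma+1)\|\mathbf y\|.$$
Apply Lemma 1 with $\xi_{t+1}=(\mathbf{Ky})_t$, the message times shifted by one, and $\kappa=O(\Lambda^2)$. As $\Lambda\to\infty$ with $n$ fixed, it gives $r\ge n(H_n-2)/3-o(1)$. Since $H_n$ is unbounded, no constant multiple of $\nu$ bounds $r$. ∎

## IV. Numerical illustrations

The table evaluates Theorems 1 and 2 for four spectra. Its entries are the constants multiplying $1/\log(1/\varepsilon)$. They come from the formulas and involve no simulation.

| Exponents $a_k$ | Linear | Continuous |
|---|---|---|
| $(5,1)$ | $6$ | $5$ |
| $a_1=1$ and $a_k=1/(3k-1)$ for $2\le k\le100$ | $\approx2.5$ | $1$ |
| $N$ copies of $(2,1)$ | $3N$ | between $2N$ and $2N+16\sqrt N$ |
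| $(2,1)$ | $3$ | between $2$ and $3$ |

The first row shows that linear controllers can already be suboptimal for a plant with two states. The last row is a case in which our bounds do not meet.

## V. Conclusion

For unstable linear plants with small noise and fixed transmission times, the message rate of linear controllers is set by the entropy $\sum_ka_k$. That of continuous controllers is set, within a factor 3, by $\max_kka_k$. Minimum rank can therefore exceed the number of messages that the task requires by a factor logarithmic in the number of unstable modes, and by no more in this regime.

We have not determined the exact continuous constant for every spectrum. The rate results are asymptotic, so the savings may require very small noise, and we have not optimized the rapidly growing function $c$ of Theorem 3. Quantitative versions at moderate noise levels remain open.
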